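# Hyperplane-Based Vector Quantization Without Feedback: Near-Minimax Design for Arbitrary Noise Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**—A vector parameter in a known set $K\subset\mathbb R^p$ is observed in Gaussian noise that is independent across sensors, with known but arbitrary positive definite covariance matrices. Each sensor reports on which side of a hyperplane its observation lies. We ask how the hyperplanes should be chosen, possibly at random, before any data are seen. The criterion is the worst-case trace of the Cramér–Rao bound (CRB). For boxes, ellipsoids and all other quadratically convex sets, we determine the minimax value up to universal constants, in every dimension and at every signal-to-noise ratio (SNR). Cauchy-distributed thresholds attain the upper bound. The lower bound comes from a bounded-density form of Grothendieck's inequality. For an arbitrary symmetric convex body, we determine the value up to logarithmic factors in $p$. Finally, for every ellipsoid and all noise covariances, thresholds drawn uniformly from the full range are minimax in the high-SNR limit if and only if $p\le3$. In high dimension they can lose a power of $p$, whatever the compression vectors.

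**Index Terms**—Cramér–Rao bound, distributed estimation, Grothendieck's inequality, hyperplane-based quantization, minimax design.

## I. Introduction

A sensor that may send only one bit about a vector observation can project the observation onto a compression vector and compare the result with a threshold. Fang and Li [1] analyzed these hyperplane quantizers through the CRB. The best hyperplanes pass through the unknown parameter, so their compression vectors are designed for thresholds steered by feedback from the fusion center (FC). For networks without feedback, they suggested bounding the parameter in a box and drawing each threshold uniformly from the resulting range. An upper bound on the CRB then led them back to the same compression vector problem. This leaves a natural question: *what is the best that fixed hyperplanes can do, and which hyperplanes do it?*

For a scalar parameter, dithered and multiple thresholds were studied in [2], [3], minimax-CRB quantizers in [4], and threshold distributions in [5]. Lau and Scarlett [6] recently found the minimax sample complexity, up to constants, of non-adaptive queries made of a bounded number of intervals. A Cauchy component is used in [7] to control the tails of a scalar unbiased code. In several dimensions, shifted isotropic hyperplanes are standard in one-bit compressed sensing [8]. Baccelli and O'Reilly [9] showed that they can beat a coordinate grid by a factor of order $\sqrt p$ for noiseless compression. These works analyze particular designs. We know of no published characterization of the best design for general noise covariances, where directions and thresholds must be chosen together.

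We give such a characterization. The compression vector problem of [1] is replaced by a game in which an adversary chooses a second-moment matrix for the parameter.

- For quadratically convex sets, the value of this game equals the minimax CRB up to universal constants (Theorem 1). For boxes and ellipsoids, a near-minimax design comes from one semidefinite program (SDP).
- For any symmetric convex body, a first-moment game gives the minimax CRB up to logarithmic factors (Theorem 2).
- For ellipsoids at high SNR, uniform thresholds are minimax exactly when $p\le3$ (Theorem 3).

Several tools are borrowed. Reducing a quadratically convex set to its inscribed boxes is due to Donoho, Liu and MacGibbon [10]. Lemma 4 combines the truncation proof of Grothendieck's inequality [11] with an extrapolation step in the spirit of Maurey [12]; related results on negative moments appear in [13]. The special role of dimension three is classical for plank coverings [14], [15].

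We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the semidefinite order. The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. We set $\operatorname{tr}M^{-1}=\infty$ when $M$ is singular.

Section II states the problem and Section III gives two general bounds. Section IV develops the designs, Section V analyzes uniform thresholds, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

Sensor $n$ observes $x_n$ and transmits the bit $y_n$, where
$$x_n=\theta+w_n,\qquad y_n=1\{c_n^Tx_n>\tau_n\},\qquad n=1,\dots,N.$$
The noise vectors $w_n\sim\mathcal N(0,R_n)$ are independent, and $R_n\succ0$. The parameter lies in an origin-symmetric convex body $K\subset\mathbb R^p$.

A *design* assigns to each sensor a probability law $\mu_n$ for its unit compression vector $c_n$ and threshold $\tau_n$. These pairs are drawn independently of each other and of the data, and are known to the FC. Deterministic designs are a special case.

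Put $\sigma_n(c)=(c^TR_nc)^{1/2}$. Averaging the Fisher information matrix of [1] over the design gives
$$J(\theta)=\sum_n\int g\Big(\frac{c^T\theta-\tau}{\sigma_n(c)}\Big)\frac{cc^T}{\sigma_n(c)^2}\,d\mu_n(c,\tau),\qquad g=\frac{\phi^2}{\Phi(1-\Phi)}.$$
We study
$$V(K)=\inf_{\mu_1,\dots,\mu_N}\ \sup_{\theta\in K}\operatorname{tr}J(\theta)^{-1}.$$
As in [1], the motivation is that the CRB describes the maximum likelihood estimator when the network is replicated many times. All results below concern the CRB itself.

## III. CRB Analysis

We use three facts about $g$:
$$\sqrt{8/\pi}\,\phi\le g\le\frac2\pi,\qquad \kappa:=\int g\le\frac{\pi}{\sqrt3}.\tag{1}$$
The first follows from $4\Phi(t)(1-\Phi(t))\le e^{-t^2/2}$, as in [1]. The second is classical [5, Sec. II]. For the third, let $\ell=\log(\Phi/(1-\Phi))$. Then $\kappa=E\ell'(Z)=E[Z\ell(Z)]$. Since $\ell(Z)$ is logistic with variance $\pi^2/3$, the Cauchy–Schwarz inequality applies.

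For laws $\xi=(\xi_n)$ on the unit sphere and positive continuous functions $\beta=(\beta_n)$, define
$$F(\xi,\beta)=\operatorname{tr}\Big(\sum_n\int\frac{cc^T}{\sigma_n(c)\beta_n(c)}\,d\xi_n(c)\Big)^{-1}.$$
This function is nondecreasing and homogeneous of degree one in $\beta$. With ideal thresholds the CRB trace is $\frac\pi2F(\xi,\sigma)$, the objective of [1].

### A. Lower Bound

A hyperplane is informative only about parameters within a few noise deviations of it. Lower bounds therefore come from priors that put little mass in every slab.

**Lemma 1:** Let $m\ge0$ be continuous on the sphere. Suppose a random vector $\theta\in K$ is such that $c^T\theta$ has density at most $1/m(c)$ whenever $m(c)>0$. Then
$$V(K)\ge\min_\xi F\big(\xi,\max\{\pi\sigma/2,\ m/\kappa\}\big).$$

*Proof:* By convexity, $\sup_K\operatorname{tr}J^{-1}\ge\operatorname{tr}(EJ(\theta))^{-1}$. By (1), for every $(c,\tau)$,
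$$E\,g\big((c^T\theta-\tau)/\sigma_n\big)\le\min\{2/\pi,\ \kappa\sigma_n/m\}.$$
Take $\xi_n$ to be the law of $c_n$. ∎

### B. Upper Bound

For $1<r\le2$, let $\zeta$ have density $1/(z_r(1+|t|^r))$, where $z_r\le2r/(r-1)$ is the normalizing constant. For $r=2$, $\zeta$ is standard Cauchy and $z_2=\pi$.

**Lemma 2:** Let $\mathcal F$ be a convex set of nonnegative continuous functions on the sphere, compact in the uniform norm. Suppose it contains $c\mapsto|c^T\theta|^r$ for every $\theta\in K$. Then the game
$$\max_{f\in\mathcal F}\min_\xi F\big(\xi,(\sigma^r+f)^{1/r}\big)$$
has a saddle point $(\xi^*,f^*)$. Let $\Psi$ be its value and let $\beta_n=(\sigma_n^r+f^*)^{1/r}$. The design $c_n\sim\xi_n^*$, $\tau_n=\beta_n(c_n)\zeta_n$, with independent copies $\zeta_n$ of $\zeta$, satisfies
$$\sup_K\operatorname{tr}J^{-1}\le z_r\sqrt{\pi/2}\;\Psi.$$

*Proof:* See Appendix A. ∎

## IV. Vector Quantization Design

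### A. Near-Optimal Solution: Quadratically Convex Sets

We call $K$ *quadratically convex* if
$$K=\{\theta:(\theta_1^2,\dots,\theta_p^2)\in T\},$$
where $T\subset[0,\infty)^p$ is compact, convex and closed under decreasing coordinates. Examples are boxes, weighted $\ell_q$ balls with $q\ge2$, and their intersections. Every ellipsoid is an example after a rotation. Let $\mathcal S=\{S\succeq0:\operatorname{diag}S\in T\}$, and define
$$\Psi=\max_{S\in\mathcal S}\min_\xi\ \operatorname{tr}\Big(\sum_n\int\frac{cc^T\,d\xi_n(c)}{\sqrt{c^TR_nc}\,\sqrt{c^T(R_n+S)c}}\Big)^{-1}.\tag{2}$$

**Theorem 1:** For every quadratically convex $K$, all $p$ and $N$, and all $R_1,\dots,R_N\succ0$,
$$\Psi/55\le V(K)\le4\Psi.$$
If $K$ is an ellipsoid, or if all $R_n$ are diagonal, the lower bound improves to $2\Psi/3$. The strategy below achieves the upper bound.

*Proof:* See Appendix B. ∎

*Proposed strategy:* Let $(\xi^*,S^*)$ be a saddle point of (2). Sensor $n$ draws $c_n$ from $\xi_n^*$. It then draws its threshold from the centered Cauchy law of scale $\sqrt{c_n^T(R_n+S^*)c_n}$.

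*Remarks:* The strategy is within a factor 220 of minimax in general, and within a factor 6 in the two special cases. We have not optimized these constants. Setting $S=0$ in (2) recovers the randomized form of the design problem in [1].

The Cauchy law is useful because its reciprocal density is quadratic. The CRB is then bounded by an affine function of $\theta\theta^T$, so a single matrix $S^*$ accounts for all of $K$.

### B. Computation

Let $\rho=\max_K|\theta|$, and let $d_{\min}$ be the smallest eigenvalue of any $R_n$. Let $t$ range over $1,1.02,1.02^2,\dots$, up to the first value exceeding $(1+\rho^2/d_{\min})^{1/2}$. Put
$$Q_{nt}(S)=\tfrac12\big(tR_n+(R_n+S)/t\big).$$
Consider the following problem in $p\times p$ blocks:
$$\begin{aligned}&\min\ \max_{S\in\mathcal S}\sum_{n,t}\operatorname{tr}\big(P_{nt}Q_{nt}(S)\big)\\ &\text{s.t. }\begin{pmatrix}P_{nt}&B_{nt}^T\\B_{nt}&C_{nt}\end{pmatrix}\succeq0,\quad\sum_{n,t}B_{nt}=I,\quad\sum_t\operatorname{tr}C_{nt}\le1\ \ \forall n.\end{aligned}\tag{3}$$
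For a box or an ellipsoid, dualizing the inner maximum turns (3) into an SDP. Its size is polynomial in $N$, $p$ and $\log(2+\rho^2/d_{\min})$.

Write each optimal block matrix as $\sum_j\binom{v_j}{u_j}\binom{v_j}{u_j}^T$, and discard terms with $u_j=0$ or $v_j=0$. With probability $|u_j|^2$, sensor $n$ uses $c=v_j/|v_j|$ and a Cauchy threshold of scale $t\sigma_n(c)$. Any remaining probability is assigned arbitrarily. Appendix C shows that this design also has worst-case CRB trace at most $4\Psi$.

### C. Near-Optimal Solution: Identical Diagonal Covariances

**Corollary 1:** Suppose $K$ is quadratically convex and $R_n=\operatorname{diag}(d_1,\dots,d_p)$ for all $n$. Then
$$\Psi=\frac1N\max_{s\in T}\Big(\sum_i\big(d_i(d_i+s_i)\big)^{1/4}\Big)^2.\tag{4}$$
If $s^*$ is a maximizer, a saddle point takes $S^*=\operatorname{diag}(s^*)$ and selects axis $i$ with probability $\pi_i\propto(d_i(d_i+s_i^*))^{1/4}$.

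*Proof:* Put $\gamma_i(s)=\sqrt{d_i(d_i+s_i)}$. The stated design has payoff $N^{-1}\sum_i\gamma_i(s)/\pi_i$, where $s=\operatorname{diag}S$. This payoff is concave in $s$, and its gradient at $s^*$ is a positive multiple of the gradient of $\sum_i\gamma_i^{1/2}$. It is therefore maximized at $s^*$, where it equals (4).

Conversely, let $\Gamma=\operatorname{diag}(\gamma_i(s^*))$. At $S^*$, the denominator in (2) is at least $c^T\Gamma c$ by Cauchy–Schwarz. The matrix $M$ inverted in (2) thus satisfies $\operatorname{tr}(\Gamma M)\le N$ for every $\xi$. Now use $(\operatorname{tr}\Gamma^{1/2})^2\le\operatorname{tr}(\Gamma M)\operatorname{tr}M^{-1}$. ∎

*Remarks:* For a ball of radius $\rho$, a rotation diagonalizes any common covariance. As the SNR grows, (4) and Hölder's inequality give
$$\Psi\sim\frac\rho N\Big(\sum_id_i^{1/3}\Big)^{3/2},\tag{5}$$
with $\pi_i\propto d_i^{1/3}$ in the limit. A cube-root allocation thus replaces the square-root allocation of [1].

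For a ball and white noise of variance $\sigma^2$,
$$\Psi=\frac{p^2\sigma^2}{N}\sqrt{1+\frac{\rho^2}{p\sigma^2}}.\tag{6}$$
Ideal thresholds give $\pi p^2\sigma^2/(2N)$. Their advantage therefore stays bounded exactly when $\rho^2=O(p\sigma^2)$.

### D. General Convex Sets

For any symmetric convex body $K$, define
$$\Psi_1=\sup_\nu\min_\xi F\big(\xi,\ \sigma+E_\nu|c^T\theta|\big),$$
where $\nu$ ranges over probability measures on $K$.

**Theorem 2:** There is a universal constant $C$ such that, for every symmetric convex body $K\subset\mathbb R^p$ and all $R_n\succ0$,
$$\frac{\Psi_1}{C\log(ep)}\le V(K)\le C\log(ep)\,\Psi_1.$$
The upper bound is achieved by the design of Lemma 2 with $r=1+1/\log(ep)$ and $\mathcal F=\{c\mapsto E_\nu|c^T\theta|^r\}$.

*Proof:* See Appendix D. ∎

*Remarks:* Second moments do not suffice for general $K$. Take white noise and the $\ell_1$ ball of radius $\rho\ge p\sigma$. The coordinate axes give $\Psi_1\le2p\sigma\rho/N$. A uniformly chosen vertex has $S=\rho^2I/p$, for which the inner minimum in (2) exceeds $p^{3/2}\sigma\rho/N$.

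## V. Performance Analysis of Uniform Thresholds

Let $h(c)=\max_Kc^T\theta$. Call a design *uniform* if, given $c_n=c$, the threshold is uniform on an interval containing $[-h(c),h(c)]$. This includes the rule suggested in [1].

Let $U(K)$ be the infimum of the worst-case CRB trace over uniform designs, with the compression vectors chosen freely. Their threshold densities are at most $1/(2h)$, so
$$U(K)\ge\frac2\kappa H,\qquad H=\min_\xi F(\xi,h).\tag{7}$$
We write $U_\varepsilon$ and $V_\varepsilon$ when every $R_n$ is replaced by $\varepsilon^2R_n$, keeping $H$ defined by the original $R_n$.

**Theorem 3:** Let $K=\{\theta:\theta^TA^{-1}\theta\le1\}$ be any ellipsoid, and let $R_1,\dots,R_N\succ0$ be arbitrary. Then $U_\varepsilon\sim2\varepsilon H/\kappa$ as $\varepsilon\to0$. Moreover:

1. If $p\le3$, then $U_\varepsilon/V_\varepsilon\to1$.
2. If $p\ge4$, then $\liminf_{\varepsilon\to0}U_\varepsilon/V_\varepsilon>1$.

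*Proof:* See Appendix E. ∎

The loss can be large in high dimension. For a ball with white noise, $H=p^2\sigma\rho/N$. Hence (1), (6) and (7) give $U/V\ge\sqrt p/6$ whenever $\rho^2\ge p\sigma^2$. A polynomial loss also occurs for a box, the setting of [1].

**Proposition 1:** Let $p=q^3$ with $q$ an odd prime, and let $K=[-1,1]^p$. There is a common noise covariance for which $U(K)/V(K)\ge p^{1/6}/21$.

*Proof:* Let $B$ be the $q^2\times p$ matrix whose columns are the normalized indicators of the graphs of the polynomials of degree at most two over $\mathbb F_q$. Distinct graphs share at most two points. For unit $c$, it follows that $|Bc|^2\ge1-2\|c\|_1^2/q$.

Take $R=\varepsilon^2(I+q^2B^TB)$. Here $h(c)=\|c\|_1\ge1$ and $\sigma(c)\ge\varepsilon$. Either $h(c)\ge\sqrt q/2$, or $|Bc|^2\ge1/2$ and $\sigma(c)\ge\varepsilon q/\sqrt2$. In both cases $\sigma h\ge\varepsilon\sqrt q/2$. Since $\operatorname{tr}M^{-1}\ge p^2/\operatorname{tr}M$, (7) gives
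$$U\ge\varepsilon p^2\sqrt q/(\kappa N).$$

The matrix $B^TB$ has trace $p$ and rank at most $q^2$. By Hölder's inequality, the eigenvalues of $R$ satisfy
$$\sum_id_i^{1/3}\le\varepsilon^{2/3}\big(p+q^{2/3}q^{4/3}p^{1/3}\big)=2p\,\varepsilon^{2/3}.$$
The cube lies in the ball of radius $\sqrt p$. Theorem 1 and (5) therefore give $V\le(8\sqrt2+o(1))\varepsilon p^2/N$ as $\varepsilon\to0$. Since $8\sqrt2\,\kappa<21$, any small enough $\varepsilon$ works. ∎

## VI. Conclusion

For quadratically convex sets, the game (2) describes the cost of having no feedback up to universal constants, and Cauchy thresholds achieve it. Uniform thresholds can be polynomially worse, and on ellipsoids they are minimax at high SNR only in dimensions up to three. We have not determined the best constants in Theorem 1, or whether the logarithms in Theorem 2 are necessary.

## Appendix A: Proof of Lemma 2

Let $M=\sum_n\int\omega_n cc^Td\xi_n$ be nonsingular, with positive weights $\omega_n(c)$. The Gauss–Markov identity states that
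$$\operatorname{tr}M^{-1}=\min\Big\{\sum_n\int\frac{|a_n(c)|^2}{\omega_n(c)}d\xi_n:\ \sum_n\int a_n(c)c^Td\xi_n=I\Big\}.\tag{8}$$
It follows by expanding $\sum_n\int|a_n-\omega_nM^{-1}c|^2/\omega_n\,d\xi_n\ge0$.

*Saddle point.* The payoff is convex in $\xi$. By (8), it is a minimum of concave functions of $f$, and hence concave in $f$. Its negative reciprocal, defined as zero at singular matrices, is thus quasiconvex in $\xi$ and quasiconcave in $f$. It is also continuous, with the weak topology on $\xi$. Both strategy sets are compact and convex, so Sion's minimax theorem [17] gives a saddle point.

*First-order condition.* Let $M$ be the matrix at the saddle point, and put $a_n=M^{-1}c/(\sigma_n\beta_n)$. For any $f\in\mathcal F$, the derivative of the payoff at $f^*$ in the direction $f-f^*$ is
$$\frac1r\sum_n\int|a_n|^2\sigma_n\beta_n^{1-r}(f-f^*)\,d\xi_n^*\le0.$$
Since $f^*=\beta_n^r-\sigma_n^r$, this says
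$$\sum_n\int|a_n|^2\sigma_n\beta_n^{1-r}(\sigma_n^r+f)\,d\xi_n^*\ \le\ \sum_n\int|a_n|^2\sigma_n\beta_n\,d\xi_n^*=\Psi.\tag{9}$$

*Information from one threshold.* Fix $c$ and put $x=c^T\theta$. Let $\tau=\beta\zeta$ for any $\beta>0$. By (1), the coefficient $\omega$ of $cc^T$ in $J(\theta)$ satisfies
$$\omega=\frac{E\,g((x-\tau)/\sigma)}{\sigma^2}\ge\frac{\sqrt{8/\pi}}{z_r\sigma}\,E\frac{\beta^{r-1}}{\beta^r+|x+\sigma Z|^r}.$$
We have $E|x+\sigma Z|^r\le(x^2+\sigma^2)^{r/2}\le|x|^r+\sigma^r$. Jensen's inequality then gives
$$\frac1\omega\le z_r\sqrt{\pi/8}\,\big[\sigma\beta+\sigma\beta^{1-r}(\sigma^r+|x|^r)\big].\tag{10}$$

The functions $a_n$ are feasible in (8) for the matrix $J(\theta)$. Insert (10), and apply (9) with $f=|c^T\theta|^r$. This gives $\operatorname{tr}J(\theta)^{-1}\le2z_r\sqrt{\pi/8}\,\Psi$, as claimed. ∎

## Appendix B: Proof of Theorem 1

The upper bound is Lemma 2 with $r=2$ and $\mathcal F=\{c\mapsto c^TSc:S\in\mathcal S\}$, because $\pi\sqrt{\pi/2}<3.94$.

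For the lower bound we need a prior in $K$ whose projections are as spread out as those of $\mathcal N(0,S)$. Shrinking that Gaussian to fit in a box can cost a factor $\sqrt{\log p}$. The next two lemmas avoid this loss.

**Lemma 3:** Let $X$ be a random vector in a symmetric convex body $K$. There is a random vector $\theta\in K$ with the following property. For every $c$ and $s>0$ such that $P(|c^TX|<s)\le0.49$, the variable $c^T\theta$ has density at most $3/s$.

*Proof:* Take copies $X_j$ of $X$ and variables $u_j$ uniform on $[-1,1]$, all independent. Set
$$\theta=0.3\sum_{j\ge0}0.7^ju_jX_j.$$
The weights sum to one, so $\theta\in K$.

Let $L$ be the first index with $|c^TX_L|\ge s$. Given all the $X_j$, the variable $c^T\theta$ has an independent summand that is uniform on an interval of length at least $0.6\cdot0.7^Ls$. Its density is therefore at most $E[0.7^{-L}]/(0.6s)$. Since $P(L\ge j)\le0.49^j$, comparison with a geometric variable gives
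$$E[0.7^{-L}]\le\sum_{j\ge0}0.51\,(0.49/0.7)^j=1.7.$$
Finally, $1.7/0.6<3$. ∎

**Lemma 4:** For every $S\succeq0$ there is a random vector $\theta$ with $\theta_i^2\le S_{ii}$ for all $i$, such that $c^T\theta$ has density at most $30/\sqrt{c^TSc}$ whenever $c^TSc>0$.

In particular, $E|c^T\theta|\ge\sqrt{c^TSc}/120$. This weaker statement is Grothendieck's theorem in its Pietsch domination form [11], with a worse constant.

*Proof:* By rescaling the coordinates, it suffices to assume $S_{ii}\le1$ and find $\theta\in[-1,1]^p$.

Set $S_0=S$. Given $S_k$, draw $G_k\sim\mathcal N(0,S_k)$, independently for different $k$. Let $X_k$ be $G_k$ with each coordinate clipped to $[-4\cdot5^{-k},4\cdot5^{-k}]$. Put
$$Y_k=G_k-X_k,\qquad S_{k+1}=(0.015)^{-2}E[Y_kY_k^T].$$
We have
$$E(|Z|-4)_+^2\le2\phi(4)\int_0^\infty u^2e^{-4u}\,du=\frac{\phi(4)}{16}<(0.003)^2.$$
By induction, the diagonal entries of $S_k$ are at most $5^{-2k}$. The vector $X=\frac15\sum_kX_k$ lies in $[-1,1]^p$.

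Fix $c$ and let $s_k=\sqrt{c^TS_kc}$, with $s_0>0$. Since $s_k\to0$, some index $k$ maximizes $s_k$. For this index,
$$s_k\ge s_0,\qquad E(c^TY_k)^2=(0.015\,s_{k+1})^2\le(0.015\,s_k)^2.$$
Write $5c^TX=c^TG_k-c^TY_k+W$, where $W=\sum_{j\ne k}c^TX_j$ is independent of $G_k$. If $|c^TX|<s_0/10$, at least one of two events occurs:

- $|c^TY_k|>0.1s_k$, which has probability at most $0.0225$ by Chebyshev's inequality;
- $|c^TG_k+W|<0.6s_k$, which has probability at most $2\Phi(0.6)-1<0.452$.

Thus $P(|c^TX|<s_0/10)<0.49$. The law of $X$ does not depend on $c$, so Lemma 3 completes the proof. ∎

*General lower bound.* Let $S$ attain the maximum in (2), and put $s(c)=\sqrt{c^TSc}$. Suppose that under some prior on $K$, each $c^T\theta$ has density at most $b/s(c)$. By (1),
$$\sqrt{\sigma_n^2+s^2}\le\Big(\frac4{\pi^2}+\frac{\pi^2b^2}3\Big)^{1/2}\max\Big\{\frac{\pi\sigma_n}2,\frac s{b\kappa}\Big\}.$$
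Lemma 1 then gives
$$V\ge(4/\pi^2+\pi^2b^2/3)^{-1/2}\,\Psi.\tag{11}$$
The prior of Lemma 4 lies in $K$, because $\operatorname{diag}S\in T$. With $b=30$, (11) gives $V\ge\Psi/55$.

*Special cases.* Ball's cube slicing theorem [16] says that if the $u_i$ are independent and uniform on $[-1,1]$, then $\sum_i\alpha_iu_i$ has density at most $1/(\sqrt2\,|\alpha|)$. Suppose $S=\sum_iv_iv_i^T$ and $\sum_iu_iv_i$ always lies in $K$. Then (11) holds with $b=1/\sqrt2$, which gives $V\ge2\Psi/3$. It remains to find such vectors $v_i$.

For the ellipsoid $\theta^TA^{-1}\theta\le1$, we have $\operatorname{tr}(A^{-1}S)\le1$. Take the eigendecomposition $A^{-1/2}SA^{-1/2}=\sum_i\lambda_io_io_i^T$, and set $v_i=\sqrt{\lambda_i}A^{1/2}o_i$.

For diagonal $R_n$, the inner minimum in (2) is concave in $S$ and invariant under coordinate sign changes. Averaging over these changes gives a diagonal maximizer $S$. Set $v_i=\sqrt{S_{ii}}\,e_i$. ∎

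## Appendix C: Guarantee for the Design From (3)

Consider the saddle point of (2), with $a_n$ and $\beta_n$ as in Appendix A. Assign to each $(n,c)$ a grid value $t$ within a factor $1.01$ of $\beta_n(c)/\sigma_n(c)$. Put $v=|a_n|c$ and $u=a_n/|a_n|$. Integrating $\binom vu\binom vu^T$ against $\xi_n^*$, over the vectors assigned to $t$, gives a feasible point of (3). By (9), its objective is at most $1.01\Psi$.

Now take the design extracted from an optimal point. Apply (8) on its finite index set, with $a=u_j|v_j|/|u_j|^2$. This choice is feasible because $\sum u_jv_j^T=\sum B_{nt}=I$. Inequality (10) with $r=2$ and $\beta=t\sigma_n$ gives, for $\theta\in K$,
$$\operatorname{tr}J(\theta)^{-1}\le\pi\sqrt{\pi/2}\sum_{n,t}\operatorname{tr}\big(P_{nt}Q_{nt}(\theta\theta^T)\big)\le3.94\cdot1.01\,\Psi<4\Psi.\qquad∎$$

## Appendix D: Proof of Theorem 2

Fix $\nu$ and $r\ge1$, and put $s_r(c)=(E_\nu|c^T\theta|^r)^{1/r}$. The linear functions span a subspace of $L_r(\nu)$ of dimension at most $p$. By Auerbach's lemma, it has a basis of unit vectors $f_i$ in which every element has coefficients bounded by its norm. With $W=p^{-1}\sum_i|f_i|$, we obtain
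$$E_\nu W^r\le1,\qquad|c^T\theta|\le p\,W(\theta)\,s_r(c)\quad\nu\text{-a.s.}\tag{12}$$

*Upper bound.* Take $r=1+1/\log(ep)$, so that $p^{r-1}\le e$ and $z_r\le4\log(ep)$. Bounding $|c^T\theta|^{r-1}$ by (12) gives
$$s_r(c)\le e\,E_\nu\big[|c^T\theta|\,W^{r-1}\big].$$
The measure $W^{r-1}\nu$ has mass at most one. Complete it to a probability measure $\nu'$ by adding mass at the origin. Then
$$(\sigma_n^r+s_r^r)^{1/r}\le e\,(\sigma_n+E_{\nu'}|c^T\theta|).$$
Since $\nu$ was arbitrary, the game in Lemma 2 has value at most $e\Psi_1$. The upper bound follows.

*Lower bound.* Use (12) with $r=1$, and write $s=s_1(c)>0$. Draw $\theta$ from the law proportional to $(1+W)\nu$, and put $v=\theta/(1+W(\theta))\in K$. Then
$$\bar s:=E|c^Tv|\ge s/2,\qquad|c^Tv|\le ps,\qquad E(c^Tv)^2\le2p\bar s^2.$$

Take $k=160p$ copies $v_j$ of $v$ and standard Cauchy variables $\zeta_j$, all independent. Set $X'=k^{-1}\sum_j\zeta_jv_j$. Given the $v_j$, the variable $c^TX'$ is Cauchy with scale $\Lambda=k^{-1}\sum_j|c^Tv_j|$. Chebyshev's inequality gives $P(\Lambda<\bar s/2)\le0.05$. Also $P(|\zeta_1|<1/2)\le1/\pi$. Hence
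$$P(|c^TX'|<s/8)\le0.37.$$

Let $\ell=\pi^{-1}\log(1+169k^2)=E[|\zeta_1|1\{|\zeta_1|\le13k\}]$. The probability that some $|\zeta_j|$ exceeds $13k$ is at most $2/(13\pi)<0.05$. Markov's inequality for the truncated variables then gives
$$P\Big(k^{-1}\sum_j|\zeta_j|>20\ell\Big)\le0.1.$$

Define $X=X'/(20\ell)$ when this vector lies in $K$, and $X=0$ otherwise. The second case has probability at most $0.1$, so
$$P\big(|c^TX|<s/(160\ell)\big)\le0.47.$$
Lemma 3 yields a prior under which each $c^T\theta$ has density at most $480\ell/s_1(c)$. Lemma 1 gives
$$V\ge(2/\pi+480\kappa\ell)^{-1}\min_\xi F(\xi,\sigma+s_1).$$
Take the supremum over $\nu$, and note that $\ell=O(\log(ep))$. ∎

## Appendix E: Proof of Theorem 3

Here $h(c)^2=c^TAc$.

*Step 1: the high-SNR limit.* Call a design *regular* if each sensor uses a finite mixture of rules of the following kind. It draws $c$ from some law, draws $t$ independently from a continuous density $q$ on $[-1,1]$, and sets $\tau=(1+\delta)h(c)t$. The margin $\delta>0$ will tend to zero. Define
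$$D(\theta)=\sum_nE\Big[\frac{2q(c^T\theta/h(c))}{\sigma_n(c)h(c)}\,cc^T\Big],\qquad\theta\in K,$$
where the expectation is over the rule and the vector $c$ of sensor $n$. The function $D$ is continuous and does not depend on $\delta$.

Under covariances $\varepsilon^2R_n$, the coefficient of $cc^T$ in $\varepsilon J(\theta)$ is
$$\frac1{(1+\delta)\sigma_nh}\int g(v)\,q\Big(\frac{c^T\theta-\varepsilon\sigma_nv}{(1+\delta)h}\Big)dv.$$
The density $q$ is bounded and uniformly continuous on $[-1,1]$, and $|c^T\theta|\le h$. Therefore
$$\varepsilon J(\theta)\to\frac{\kappa}{2(1+\delta)}D\Big(\frac\theta{1+\delta}\Big)$$
uniformly on $K$. Letting $\delta\to0$ gives
$$\limsup_{\varepsilon\to0}\frac{V_\varepsilon}\varepsilon\le\frac2\kappa\sup_K\operatorname{tr}D^{-1}.\tag{13}$$

Let $\xi^0$ attain $H$, and take $q\equiv1/2$. This design is uniform, and $D$ is a constant matrix $D_0$ with $\operatorname{tr}D_0^{-1}=H$. The same limit, together with (7), proves $U_\varepsilon\sim2\varepsilon H/\kappa$.

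*Step 2: $p\le3$.* Let $u$ consist of the first $p$ coordinates of a uniform point on the unit sphere of $\mathbb R^3$. Put $\theta=A^{1/2}u\in K$. By Archimedes' theorem, every $c^T\theta$ is uniform on $[-h(c),h(c)]$. Lemma 1 with $m=2h$ gives $V_\varepsilon\ge2\varepsilon H/\kappa$. Since $V_\varepsilon\le U_\varepsilon$, part 1 follows.

*Step 3: $p\ge4$.* By (13), it suffices to find a regular design with $\sup_K\operatorname{tr}D^{-1}<H$. Suppose there is none.

Put $G=D_0^{-2}$. The functions $\theta\mapsto\operatorname{tr}(G(D(\theta)-D_0))$, taken over regular designs, form a convex subset of $C(K)$. None is strictly positive on $K$. Otherwise the regular design with matrix $(1-\eta)D_0+\eta D$ would satisfy
$$\operatorname{tr}\big((1-\eta)D_0+\eta D\big)^{-1}=H-\eta\operatorname{tr}\big(G(D-D_0)\big)+O(\eta^2)<H$$
uniformly on $K$ for small $\eta>0$.

Separate this convex set from the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a probability measure $\nu$ on $K$ such that
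$$E_\nu\operatorname{tr}\big(G(D(\theta)-D_0)\big)\le0\quad\text{for every regular design.}\tag{14}$$
Define
$$\lambda_n=\int\frac{c^TGc}{\sigma_nh}\,d\xi_n^0,\qquad k_n(c)=\frac{c^TGc}{\lambda_n\sigma_n(c)},\qquad S=E_\nu\theta\theta^T.$$

Change only sensor $n$, giving it a fixed vector $c$ and an arbitrary continuous density $q$. Then (14) reads
$$E_\nu\,q\big(c^T\theta/h(c)\big)\le\frac{h(c)}{2k_n(c)}.$$
Since $q$ is arbitrary, $c^T\theta$ has density at most $1/(2k_n(c))$ under $\nu$. Such a variable has second moment at least $k_n(c)^2/3$. Its support lies in $[-h(c),h(c)]$, which forces $k_n(c)\le h(c)$. By homogeneity, for all $c\ne0$,
$$c^TAc-k_n(c)^2\ge0,\qquad3c^TSc-k_n(c)^2\ge0.\tag{15}$$

By the definition of $\lambda_n$, we have $\int(k_n/h)\,d\xi_n^0=1$. Hence $k_n=h$ on the support of $\xi_n^0$. For $c$ in that support, $c^T\theta$ must be uniform on $[-h(c),h(c)]$, so both functions in (15) vanish at $c$. They are smooth and nonnegative, so their gradients vanish there too. Subtracting the gradients gives $3Sc=Ac$.

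The supports of the $\xi_n^0$ together span $\mathbb R^p$, because $D_0\succ0$. Thus $S=A/3$, and
$$\frac p3=\operatorname{tr}(A^{-1}S)=E_\nu\,\theta^TA^{-1}\theta\le1.$$
This contradicts $p\ge4$. ∎
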